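# Every Central Path Can Be Smoothed by Redundant Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundant inequalities can force a path-following method to take about $\sqrt N$ iterations on a problem with $N$ constraints. We show that they can also remove this factor. Consider any linear optimization problem with $N$ inequalities, an interior point and a nonempty bounded optimal set, and fix the initial barrier parameter and a number $T\ge1$. There are at most $2N$ redundant inequalities, each parallel to an original one, after whose addition the Mizuno–Todd–Ye method reduces the duality gap by the factor $e^T$ in $O(N^{1/4}T^{3/2})$ iterations. With a predictor of order $\log N$, it takes $O(T^2)$ iterations, independently of $N$ and of the dimension. The inequalities come from a fixed point theorem, and we give no efficient way to find them.

For $T$ between a large constant and $\sqrt N/2$, an explicit problem shows that the first bound is optimal among all descriptions with $O(N)$ inequalities, and that the second is optimal up to logarithmic factors. On the same problem, following the volumetric, Lewis weight, universal, canonical or entropic central path with relative error $1/2$ in the slacks takes $\Omega(\sqrt N\,T)$ line segments.

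**Key words:** Linear programming, central path, redundant inequalities, predictor-corrector methods.

**MSC2020 Subject Classification:** Primary: 90C05; Secondary: 90C51, 90C60, 52B12

## 1 Introduction

Path-following interior point methods reduce the duality gap of a problem with $N$ inequalities by the factor $e^T$ in $O(\sqrt N\,T)$ iterations, a bound that goes back to Renegar [19]. The *central path* which they follow depends on the list of inequalities, and not only on the feasible region. Deza, Nematollahi, Peyghami and Terlaky [5] used this dependence to lead the path past every vertex of the Klee–Minty cube, by placing redundant hyperplanes parallel to its facets. Refinements [6, 17] force $\sqrt N$ iterations up to logarithmic factors, and Mut and Terlaky [16] proved a lower bound of order $N^{1/2-\epsilon}$ for a variant of the predictor-corrector method of Mizuno, Todd and Ye [14]. When $T$ may be exponentially large, exponential lower bounds hold for the logarithmic barrier [1] and for arbitrary self-concordant barriers [2].

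A natural response to redundancy is to use a barrier that is less sensitive to it. Examples are the volumetric [21] and Lewis weight [11] barriers, and the universal [18, 12], canonical [7, 8] and entropic [4] barriers, the last three of which depend on the feasible region alone. At best, their bounds replace $N$ by the dimension. Exponents below $1/2$ are known for special classes of problems. Sonnevend, Stoer and Zhao [20] gave such classes, and Mądry [13] obtained a smaller exponent for unit capacity flows by increasing the weights of congested arcs during the run. The recent method of Jiang, Kyng and Zöcklein [9] has logarithmically many outer iterations, but each of them solves a nonlinear equation by an inner iterative method.

In this paper, we use the redundant hyperplanes of [5] for the opposite purpose. For every problem with an interior point and a nonempty bounded optimal set, and for every prescribed range of the barrier parameter, at most $2N$ such hyperplanes bring the iteration count down to $O(N^{1/4}T^{3/2})$ with a linear predictor, and to $O(T^2)$ with a predictor of order $\log N$. The barrier remains the logarithmic one and the neighborhoods are the usual narrow ones. Thus, when $T$ is small compared with $\sqrt N$, a count of $\sqrt N\,T$ iterations can always be blamed on the description of the feasible region. This is an existence result, and the added inequalities depend on the objective and on the range. We complement it with lower bounds that hold for all descriptions of comparable size. We also show that none of the five barriers listed above achieves the same improvement.

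A curved example illustrates the mechanism. Minimize $z$ subject to $z\ge\sigma^2$ and to the inequality $\sigma\ge0$ repeated $h$ times. The central path is $z=(1+2/h)\sigma^2$. It is so close to the parabola that a segment following it has relative length $O(h^{-1/2})$. If $z\ge\sigma^2$ is also repeated $h$ times, the path becomes $z=3\sigma^2$, far from the boundary.

As in [13], one therefore wishes to reinforce the inequalities that cause trouble. However, doing so moves the path and may create trouble elsewhere. A fixed point argument resolves this: if every description in a certain family were bad, then in one of them at least $N$ inequalities would be bad simultaneously. An estimate for complex values of the barrier parameter shows that this is impossible.

The results are stated in Section 2 and proved in Section 3.

## 2 Notations and the Main Results

We consider the problem

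$$\min\ c^{\mathsf T}x\quad\text{subject to}\quad x\in P=\{x\in\mathbb R^n:\ s_i(x)\ge0\ \text{ for } i=1,\dots,N\},$$

denoted by $LO$, where the $s_i$ are nonconstant affine functions. Throughout, $P$ has nonempty interior and the optimal set is nonempty and bounded.

A *description* of $P$ is a list $\ell=(\ell_1,\dots,\ell_M)$ of nonconstant affine functions, with repetitions allowed, such that $P=\{x:\ell(x)\ge0\}$. Since $P$ contains no line, the gradients $\nabla\ell_j$ span $\mathbb R^n$. The central path of the description consists of the minimizers $\chi(\mu)$ of $c^{\mathsf T}x-\mu\sum_j\log\ell_j(x)$ for $\mu>0$.

Operations on vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-one vector, and $\mathbf e_i$ is the $i$-th unit vector. A pair $(x,y)$ is *strictly feasible* if $\ell(x)>0$, $y>0$ and $\sum_jy_j\nabla\ell_j=c$. For such a pair, set

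$$\mu=\frac1M\sum_jy_j\ell_j(x),\qquad v=\frac{\ell(x)\,y}{\mu}.$$

The duality gap $M\mu=c^{\mathsf T}x+\sum_jy_j\ell_j(0)$ is linear in $(x,y)$. The neighborhood $\mathcal N(\beta)$ consists of the strictly feasible pairs with $\|v-\mathbf 1\|\le\beta$.

An iteration of the *predictor-corrector method of order $k\ge1$* starts from $(x,y)\in\mathcal N(1/4)$ and has two steps.

- *Predictor.* Let $(x(\tau),y(\tau))$ be the strictly feasible pair with $\ell(x(\tau))\,y(\tau)=(1-\tau)\,\ell(x)\,y$. Follow its Taylor polynomial of degree $k$ at $\tau=0$ for as long as it stays in $\mathcal N(1/2)$. If $\tau=1$ is reached, the point is optimal and the method stops.
- *Corrector.* Take one primal-dual Newton step towards the central pair with the same $\mu$. By [14], this step preserves $\mu$ and maps $\mathcal N(1/2)$ into $\mathcal N(1/4)$.

For $k=1$, this is the Mizuno–Todd–Ye method. Power series steps of this kind were analyzed by Monteiro, Adler and Resende [15]. An iteration requires two matrix factorizations and $k+1$ solves.

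We first state the geometric result. It says that, for a suitable description, the slacks stay nearly real when the barrier parameter is made complex.

**Proposition 2.1.** *Given $LO$, $\mu_0>0$ and $T\ge1$, let $\Delta=1/(4000T)$. There is a description of $P$, consisting of $s_1,\dots,s_N$ and at most $2N$ functions of the form $s_i+d$ with $d\ge0$, for which $\zeta\mapsto\chi(\mu_0e^{-\zeta})$ extends holomorphically to a neighborhood of*

$$\mathcal R=\{\zeta\in\mathbb C:\ -1\le\operatorname{Re}\zeta\le T+1,\ |\operatorname{Im}\zeta|\le\Delta\},$$

*and every slack satisfies $\ell_j\neq0$ and $|\arg\ell_j|\le1/12$ on $\mathcal R$.*

**Theorem 2.2.** *For the description of Proposition 2.1, for every $k\ge1$ and every starting pair in $\mathcal N(1/4)$ with $\mu=\mu_0$, the method of order $k$ reaches $\mu\le\mu_0e^{-T}$ in*

$$O\Big(T^2\max\Big\{1,\big(\sqrt N/T\big)^{1/(k+1)}\Big\}\Big)$$

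*iterations, with an absolute constant. The number of iterations is $O(N^{1/4}T^{3/2})$ for $k=1$, and $O(T^2)$ for $k\ge\log N$.*

**Corollary 2.3.** *Let $P$ be bounded, $\omega=\max_Pc^{\mathsf T}x-\min_Pc^{\mathsf T}x>0$ and $0<\epsilon<1$. There is a description with at most $3N$ inequalities such that, starting from its analytic center, a gap of at most $\epsilon\omega$ is reached in $O(N^{1/4}\log^{3/2}(N/\epsilon))$ iterations of order $1$, and in $O(\log^2(N/\epsilon))$ iterations of order $\lceil\log N\rceil$.*

For the lower bounds, take an integer $h\ge4$ and $1\le T\le\sqrt h$. Put $\varepsilon=T/h\le h^{-1/2}$ and $\mathcal A=\{0\}\cup\{(1-\varepsilon)^m:m=0,\dots,h\}$. The problem $LO(h,T)$ has the variables $u\in\mathbb R^h$ and $z\in\mathbb R$. With the abbreviation $\sigma=u_1+\dots+u_h$, it reads

$$\begin{array}{rll}\min&z\\ \text{subject to}&u_i\ge0&\text{for } i=1,\dots,h\\ &z-2a\sigma+a^2\ge0&\text{for } a\in\mathcal A.\end{array}$$

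It has $N=2h+2$ inequalities and optimal value $0$.

**Theorem 2.4.** *Let $\gamma=10^{-9}$, and take any description of the feasible region of $LO(h,T)$ with $M\le\gamma hT$ inequalities. Let $\Gamma$ be a continuous curve in $\mathcal N(1/2)$ along which $\mu$ is nonincreasing and goes from $1/h$ to $e^{-T}/h$.*

1. *If $\Gamma$ is polygonal, it has at least $\gamma\,h^{1/4}T^{3/2}\sqrt{h/M}$ segments.*
2. *If $\Gamma$ consists of polynomial arcs of degree at most $k$, it has at least $\gamma\,T^2h/(Mk^3)-2T$ arcs.*

The method of order $k$ traces such a curve, with two arcs per iteration. Indeed, along a corrector step from $v$ to $v^+$ we have $v(\theta)-\mathbf 1=(1-\theta)(v-\mathbf 1)+\theta^2(v^+-\mathbf 1)$ for $0\le\theta\le1$, so the step stays in $\mathcal N(1/2)$.

Consequently, for $M=O(N)$ and $T\le\sqrt h$, the bound $O(N^{1/4}T^{3/2})$ is optimal once $T$ exceeds a constant. For $k=\lceil\log N\rceil$, the bound $O(T^2)$ is optimal up to a factor $O(\log^3N)$ once $T$ exceeds a constant multiple of $\log^3N$.

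For a barrier $F$, the central points of $LO(h,T)$ are the minimizers of $\eta z+F$ for $\eta>0$. Let $\mathcal U_F$ be the set of points $x$ for which some central point $x^*$ satisfies $\frac12\le s_i(x)/s_i(x^*)\le\frac32$ for all $N$ defining slacks. If $F$ is self-concordant, $\mathcal U_F$ contains the Dikin ellipsoids of radius $1/2$ around the central points.

**Theorem 2.5.** *Let $50\le T\le\sqrt h$, and let $F$ be one of the following barriers for the feasible region $P$ of $LO(h,T)$:*

- *(a) the volumetric barrier, or any Lewis weight barrier, of the defining inequalities;*
- *(b) the restriction to $P$ of any logarithmically homogeneous self-concordant barrier for the closed cone over $P$ whose parameter is at most the dimension $h+2$ of that cone;*
- *(c) the entropic barrier.*

*Then every polygonal curve in $\mathcal U_F$ from $z=1$ to $z=e^{-T}$ has at least $\sqrt h\,T/200$ segments.*

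Class (b) contains the universal barrier, by [12], and the canonical barrier of the cone, by [7, 8].

## 3 Proofs of the Main Results

### 3.1 Proof of Proposition 2.1

#### 3.1.1 Preliminary Lemmas

Given a description, real weights $v>0$ and $\zeta\in\mathbb C$, consider the equation

$$\sum_jv_j\frac{\nabla\ell_j}{\ell_j(x)}=\frac{e^\zeta}{\mu_0}\,c,\qquad x\in\mathbb C^n.\tag{1}$$

We call a solution *tame* if $\ell_j(x)\ne0$ and $|\arg\ell_j(x)|<\pi/4$ for all $j$. For real $\zeta$, the minimizer of $c^{\mathsf T}x-\mu_0e^{-\zeta}\sum_jv_j\log\ell_j(x)$ is a tame solution. Appending positive constant functions to the list changes neither (1) nor tameness.

**Lemma 3.1.** *Equation (1) has at most one tame solution. Its existence is an open condition on $\zeta$, $v$ and the coefficients of the $\ell_j$. It is smooth in these data and holomorphic in $\zeta$. If $\alpha=\max_j|\arg\ell_j(x)|$, then its differential with respect to $(\zeta,v)$ satisfies*

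$$\cos(2\alpha)\,\big\|\sqrt v\;d\log\ell\big\|\le\big\|dv/\sqrt v\big\|+|d\zeta|\,\big\|\sqrt v\big\|.\tag{2}$$

*Proof.* Let $x$ and $x'$ be tame solutions. Subtracting their equations and multiplying by the complex conjugate of $x'-x$ gives

$$\sum_jv_j\frac{|\ell_j(x')-\ell_j(x)|^2}{\ell_j(x)\,\ell_j(x')}=0.$$

Each number $1/(\ell_j(x)\ell_j(x'))$ has positive real part, so $x=x'$.

Similarly, the Jacobian $-\sum_jv_j\nabla\ell_j\nabla\ell_j^{\mathsf T}/\ell_j(x)^2$ has negative definite Hermitian part and is thus nonsingular. The implicit function theorem and uniqueness give the openness and the regularity.

Finally, differentiating (1) and multiplying by $\overline{dx}$ gives

$$\sum_jv_j\frac{|d\ell_j|^2}{\ell_j^2}=\sum_j(dv_j-v_j\,d\zeta)\frac{\overline{d\ell_j}}{\ell_j}.$$

The real part of the left side is at least $\cos(2\alpha)\|\sqrt v\,d\log\ell\|^2$. Applying the Cauchy–Schwarz inequality to the right side yields (2). □

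For $0\le\delta\le\Delta$, let $\mathcal R_\delta=\{\zeta\in\mathcal R:0\le\operatorname{Im}\zeta\le\delta\}$. A description is *$\delta$-good* if, for $v=\mathbf 1$ and every $\zeta\in\mathcal R_\delta$, equation (1) has a tame solution $x(\zeta)$ with $|\arg\ell_j(x(\zeta))|\le1/12$ for all $j$. Every description is $0$-good.

For a $\delta$-good description, (2) shows that $f(\zeta)=\log\ell(x(\zeta))$ satisfies

$$\|f'(\zeta)\|\le\frac{\sqrt M}{\cos(1/6)}\le\sqrt{2M}\qquad\text{on }\mathcal R_\delta.\tag{3}$$

The next lemma shows that few slacks can have a large argument, even if each is measured at its own worst point.

**Lemma 3.2.** *For a $\delta$-good description,*

$$\sum_{j=1}^M\ \max_{\zeta\in\mathcal R_\delta}\big(\arg\ell_j(x(\zeta))\big)^2\le8MT\delta.$$

*Proof.* The functions $g_j=\operatorname{Im}f_j$ are harmonic and vanish on the bottom side of $\mathcal R_\delta$. Integrating (3) vertically gives $\|g\|\le\sqrt{2M}\,\delta$ on $\mathcal R_\delta$.

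Let $B$ be the path formed by the other three sides. Its length is $T+2+2\delta\le4T$. By the maximum principle, $g_j^2$ attains its maximum on $B$, and it vanishes at both ends of $B$. Its variation along $B$ is therefore at least twice its maximum, that is,

$$\max_{\mathcal R_\delta}g_j^2\le\int_B|g_j|\,|f_j'|\,|d\zeta|.$$

Summing over $j$ and using the Cauchy–Schwarz inequality bounds the sum by $\int_B\|g\|\,\|f'\|\,|d\zeta|\le4T\cdot2M\delta$. □

#### 3.1.2 Proof of Proposition 2.1

*A continuous family of descriptions.* Let $\Sigma=\{r\in\mathbb R^N:r\ge0,\ \sum_ir_i=N\}$. For $r\in\Sigma$, let $\mathcal D(r)$ consist of $s_1,\dots,s_N$ and the functions

$$\theta_{im}s_i+1-\theta_{im},\qquad\theta_{im}=\min\{1,\max\{0,r_i-m+1\}\},\qquad i,m=1,\dots,N.$$

As $r_i$ grows, hyperplanes parallel to $\{s_i=0\}$ arrive one at a time from infinity. The coefficients are continuous in $r$.

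The functions with $\theta_{im}=0$ are constant and are not counted. The others are positive multiples of functions $s_i+d$ with $d\ge0$. Thus $\mathcal D(r)$ is a description with $N+\sum_i\lceil r_i\rceil\le3N$ inequalities, and it contains at least $1+\lfloor r_i\rfloor\ge r_i$ exact copies of $s_i$.

The sector $S=\{w\ne0:|\arg w|\le1/12\}$ is convex and contains $1$. Hence all slacks of $\mathcal D(r)$ lie in $S$ as soon as $s_1,\dots,s_N$ do. We write $x(r,\zeta)$ for the tame solution with $v=\mathbf 1$.

*Goodness is a closed condition.* By Lemma 3.1, $\log s_i(x(r,t))$ is continuous, hence bounded, on $\Sigma\times[-1,T+1]$. By (3), $\log s_i(x(r,\zeta))$ is then bounded uniformly over all $(r,\delta)$ for which $\mathcal D(r)$ is $\delta$-good and all $\zeta\in\mathcal R_\delta$. These solutions therefore lie in a compact subset of $\mathbb C^n$ on which every $s_i$ takes values in $S$. Passing to the limit in (1) shows that

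$$Z=\{(r,\delta)\in\Sigma\times[0,\Delta]:\ \mathcal D(r)\text{ is }\delta\text{-good}\}$$

is closed.

*The fixed point.* Suppose that no $\mathcal D(r)$ is $\Delta$-good. Then $\delta(r)=\max\{\delta:(r,\delta)\in Z\}$ is smaller than $\Delta$ for all $r$. Define

$$I(r)=\{i:\ |\arg s_i(x(r,\zeta))|=1/12\ \text{ for some }\zeta\in\mathcal R_{\delta(r)}\}.$$

This set is nonempty. Otherwise, the openness in Lemma 3.1 and the compactness of $\mathcal R_{\delta(r)}$ would allow us to increase $\delta(r)$.

We claim that $\{r:i\in I(r)\}$ is closed for each $i$. Let $r^m\to r$, and let $\zeta^m$ witness that $i\in I(r^m)$. Along a subsequence, $\delta(r^m)\to\delta$ and $\zeta^m\to\zeta\in\mathcal R_\delta$. As $Z$ is closed, $\delta\le\delta(r)$. The continuity of the tame solution gives $|\arg s_i(x(r,\zeta))|=1/12$, so $i\in I(r)$.

It follows that the correspondence $r\mapsto\operatorname{conv}\{N\mathbf e_i:i\in I(r)\}$ on $\Sigma$ has a closed graph and nonempty convex values. By Kakutani's theorem [10], it has a fixed point $r$. For this point, $r_i>0$ implies $i\in I(r)$. Counting the exact copies, at least $\sum_ir_i=N$ slacks of $\mathcal D(r)$ reach the argument $\pm1/12$ in $\mathcal R_{\delta(r)}$. Lemma 3.2 now gives

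$$\frac N{144}\le8\cdot3N\cdot T\Delta=\frac{3N}{500},$$

which is false.

Hence some $\mathcal D(r)$ is $\Delta$-good. Complex conjugation provides the tame solutions on the lower half of $\mathcal R$, and Lemma 3.1 gives the holomorphy. □

### 3.2 Proofs of Theorem 2.2 and Corollary 2.3

We fix the description of Proposition 2.1. As the iterates are not exactly central, we first pass to nearby weights.

**Lemma 3.3.** *If $\|v-\mathbf 1\|\le1/4$ and $\zeta\in\mathcal R$, then (1) has a tame solution. It satisfies $|\arg\ell_j|\le\pi/6$ for all $j$, and $\|\partial_\zeta\log\ell\|\le3\sqrt M$.*

*Proof.* Continue the solution along the weights $\mathbf 1+\lambda(v-\mathbf 1)$, $0\le\lambda\le1$, whose coordinates lie in $[3/4,5/4]$. Let $\alpha(\lambda)=\max_j|\arg\ell_j|$. As long as the solution exists and $\alpha\le\pi/6$, inequality (2) gives

$$\cos(2\alpha)\,|\partial_\lambda\log\ell_j|\le\tfrac43\|v-\mathbf 1\|\le\tfrac13 .$$

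Thus $\log\ell$ and $\alpha$ are Lipschitz in $\lambda$, and $(\sin2\alpha)'\le2/3$ almost everywhere. Consequently,

$$\sin2\alpha\le\tfrac16+\tfrac23<\sin\tfrac\pi3 .$$

At the end of any such interval, the solution therefore has a limit which is a solution with $\alpha<\pi/6$. By openness, it continues up to $\lambda=1$. There, (2) gives $\|\partial_\zeta\log\ell\|\le2\sqrt{5/3}\,\sqrt M\le3\sqrt M$. □

*Proof of Theorem 2.2.* Consider an iterate $(x,y)\in\mathcal N(1/4)$ with $\mu=\mu_0e^{-t}$, $0\le t\le T$, and with weight vector $v$. The point $x(\tau)$ of the predictor is the tame solution of (1) for these weights and $\zeta=t-\log(1-\tau)$.

Put $\rho=\Delta/4$. For complex $|\tau|\le2\rho$ we have $|\zeta-t|\le\Delta$, so $\zeta\in\mathcal R$. By Lemma 3.3, the vectors

$$p(\tau)=\frac{\ell(x(\tau))}{\ell(x)}=\mathbf 1+\sum_{m\ge1}p^{(m)}\tau^m,\qquad q(\tau)=\frac{y(\tau)}y=\frac{1-\tau}{p(\tau)}=\mathbf 1+\sum_{m\ge1}q^{(m)}\tau^m$$

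are holomorphic on this disc, and all their coordinates have positive real part.

Carathéodory's inequality states that a holomorphic function on the unit disc with positive real part and value $1$ at the origin has Taylor coefficients of modulus at most $2$. Hence

$$\|p^{(m)}\|_\infty,\ \|q^{(m)}\|_\infty\le2(2\rho)^{-m}.$$

For $|\tau|\le\rho$, the coordinates of $p$, $q$ and of their Taylor polynomials $\hat p$, $\hat q$ of degree $k$ are thus bounded by $3$.

On this smaller disc $|d\zeta/d\tau|\le2$, so Lemma 3.3 gives $\|p'\|,\|q'\|\le3\cdot2\cdot(3+1)\sqrt M$. Cauchy's estimate yields

$$\|p^{(m)}\|,\ \|q^{(m)}\|\le24\sqrt M\,\rho^{1-m}.$$

For $0\le\tau\le\rho/2$, both $\|\hat p-p\|$ and $\|\hat q-q\|$ are then at most $48\sqrt M\rho\,(\tau/\rho)^{k+1}$. Therefore

$$\|\hat p\hat q-(1-\tau)\mathbf 1\|=\|(\hat p-p)\hat q+p(\hat q-q)\|\le288\sqrt M\rho\,(\tau/\rho)^{k+1}.$$

The dual equations and the gap are linear. Hence the Taylor arc satisfies the dual equations and has the parameter $(1-\tau)\mu$. Its weight vector is $\hat v=v\hat p\hat q/(1-\tau)$, and

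$$\|\hat v-v\|\le720\sqrt M\rho\,(\tau/\rho)^{k+1}.\tag{4}$$

Since $M\le3N$ and $\rho=1/(16000T)$, the right side of (4) is at most $1/4$ for

$$0\le\tau\le\tau^*=\rho\min\Big\{\tfrac12,\ \big(T/\sqrt N\big)^{1/(k+1)}\Big\}.$$

On this interval no product $\hat p_j\hat q_j$ vanishes, so the arc stays strictly feasible and lies in $\mathcal N(1/2)$. Each iteration thus multiplies $\mu$ by at most $1-\tau^*$, and $\lceil T/\tau^*\rceil$ iterations suffice. This is the general bound.

It equals $O(T^2)$ for $k\ge\log N$, and $O(N^{1/4}T^{3/2})$ for $k=1$ and $T\le\sqrt N$. For $k=1$ and $T>\sqrt N$, the bound $O(\sqrt M\,T)$ of [14] is already $O(N^{1/4}T^{3/2})$. □

*Proof of Corollary 2.3.* Apply Theorem 2.2 with $\mu_0=2\omega$ and $T=\log(6N/\epsilon)$. Let $x$ be the analytic center of the resulting description, so that $\sum_j\nabla\ell_j/\ell_j(x)=0$. Set

$$H=\sum_j\frac{\nabla\ell_j\nabla\ell_j^{\mathsf T}}{\ell_j(x)^2},\qquad y_j=\frac{\mu_0}{\ell_j(x)}+\frac{\nabla\ell_j^{\mathsf T}H^{-1}c}{\ell_j(x)^2}.$$

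Then $\sum_jy_j\nabla\ell_j=c$, $\mu=\mu_0$ and $\|v-\mathbf 1\|=(c^{\mathsf T}H^{-1}c)^{1/2}/\mu_0$. The unit Dikin ellipsoid lies in $P$, so $2(c^{\mathsf T}H^{-1}c)^{1/2}\le\omega$. Hence $(x,y)\in\mathcal N(1/4)$. The final gap is at most $3N\mu_0e^{-T}=\epsilon\omega$. □

### 3.3 Proof of Theorem 2.4

#### 3.3.1 Preliminary Lemmas

The first lemma holds for every problem. It limits how much the slacks can increase along one segment.

**Lemma 3.4.** *If the segment from $(x,y)$ to $(x',y')$ lies in $\mathcal N(1/2)$ and $\mu'\le\mu$, then*

$$\Big\|\Big(\log\frac{\ell(x')}{\ell(x)}\Big)_+\Big\|_4\le4 .$$

*Proof.* Let $v$, $v'$ and $\bar v$ be the weight vectors at the endpoints and at the midpoint, and let $\lambda=\ell_j(x')/\ell_j(x)$. Expanding the $j$-th product at the midpoint gives

$$\mu v_j(\lambda-1)-\mu'v_j'(1-1/\lambda)=2\mu(\bar v_j-v_j)+2\mu'(\bar v_j-v_j').$$

For $\lambda\ge1$, the left side is at least $\mu\,[\,v_j(\lambda-1)^2/\lambda-|v_j-v_j'|\,]$. As $v_j\ge1/2$ and $(\lambda-1)^2/\lambda\ge\log^2\lambda$, we obtain

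$$\tfrac12(\log\lambda)_+^2\le|v_j-v_j'|+2|\bar v_j-v_j|+2|\bar v_j-v_j'|.$$

The vector of right sides has Euclidean norm at most $5$. The norm in the statement is thus at most $\sqrt{10}$. □

The feasible region of $LO(h,T)$ is $P=\{u\ge0,\ z\ge\phi(\sigma)\}$, where

$$\phi(\sigma)=\max_{a\in\mathcal A}(2a\sigma-a^2)=\sigma^2-\operatorname{dist}(\sigma,\mathcal A)^2$$

is convex, nonnegative and nondecreasing. Since $(1-\varepsilon)^h\le e^{-T}$,

$$\operatorname{dist}(\sigma,\mathcal A)\le\varepsilon\sigma\quad\text{and}\quad\phi(\sigma)\ge(1-\varepsilon^2)\sigma^2\qquad\text{for }e^{-T}\le\sigma\le1.\tag{5}$$

Fix a description as in Theorem 2.4. Each inequality $u_i\ge0$ defines a facet, so a positive multiple of it occurs in the description. Hence $\kappa=M/h$ satisfies $1\le\kappa\le\gamma T$. In particular, $T\ge10^9$ and $\varepsilon\le10^{-9}$.

Every $\ell_j$ has a nonnegative coefficient of $z$. Let $J$ be the set of indices $j$ for which some $u_i$ has a negative coefficient in $\ell_j$. The points $(a\mathbf e_i,a^2)$ are feasible for all $a\ge0$, so for $j\in J$ the coefficient of $z$ is positive. We scale it to $1$, and scale $y_j$ inversely, which affects neither $\mu$ nor $v$.

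For $j\in J$, let $-2a_j<0$ be the smallest coefficient of a variable $u_i$ in $\ell_j$. Evaluating $\ell_j$ at the corresponding point $(a_j\mathbf e_i,a_j^2)$ gives $\ell_j(0)\ge a_j^2$. Thus

$$\ell_j\ge z-2a_j\sigma+a_j^2=z-\sigma^2+(\sigma-a_j)^2\qquad\text{on }P.\tag{6}$$

We write $\xi=\log\sigma$, $b_j=\log a_j$ and $d_j=\ell_j/(a_j\sigma)$.

If $-T\le\xi\le0$ and $|\xi-b_j|\ge3\varepsilon$, then $|\sigma-a_j|\ge2\varepsilon\sigma$. In this case, (5) and (6) give

$$d_j\ge\frac{(\sigma-a_j)^2}{2a_j\sigma}=2\sinh^2\frac{\xi-b_j}2\ge\frac{(\xi-b_j)^2}2 .\tag{7}$$

**Lemma 3.5.** *At every point of $\mathcal N(1/2)$ we have $\sum_{j\in J}1/d_j\ge h/6$. Moreover, $\xi>-T/8$ at the start of $\Gamma$, and $\xi<-3T/8$ at its end.*

*Proof.* Let $\bar a=\sum_{j\in J}y_ja_j$. Multiply the dual equation of each $u_i$ by $u_i$ and sum. The $h$ facets $u_i\ge0$ contribute at least $\mu/2$ each, the indices in $J$ contribute at least $-2\sigma\bar a$ in total, and all other terms are nonnegative. Thus $\sigma\bar a\ge h\mu/4$. Since $y_j\le3\mu/(2\ell_j)$, the first claim follows.

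The dual equation of $z$ gives $\sum_{j\in J}y_j\le1$. Using (6) and $z\ge0$, we get

$$\bar a^2\le\sum_{j\in J}y_ja_j^2\le M\mu+2\sigma\bar a .$$

At the start of $\Gamma$, it follows that $\bar a\le2\sigma+\sqrt\kappa$ and $\sigma\bar a\ge1/4$. Hence $\sigma\ge1/(12\sqrt\kappa)>e^{-T/8}$.

At the end of $\Gamma$, we have $\phi(\sigma)\le z\le M\mu=\kappa e^{-T}$. By (5), this is smaller than $\phi(e^{-3T/8})$. □

Set

$$D=\frac{96M}T,\qquad r_0=\frac{48D}h=\frac{4608\,\kappa}T,\qquad r_1=\Big(\frac{12r_0^2}h\Big)^{1/4}.$$

From $4608/\sqrt h\le r_0\le4608\gamma$ we obtain $2\varepsilon\le r_1\le r_0\le1/200$.

Let $G$ be the set of all $\xi\in[-T/4,-T/8]$ such that

$$\#\{j\in J:|b_j-\xi|<r\}\le Dr\qquad\text{for all }r>0 .$$

These are the positions near which the description has few inequalities. The count is lower semicontinuous in $\xi$, so $G$ is compact.

Each point that violates the condition is the center of an open interval whose length is less than $2/D$ times the number of $b_j$ in it. By the Vitali covering lemma, these points have measure at most $6M/D=T/16$. Hence $G$ has measure at least $T/16$.

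**Lemma 3.6.** *At every point of $\mathcal N(1/2)$ with $\xi\in G$, there is an $r\in[r_1,r_0]$ such that at least $(r/r_1)^4$ indices $j\in J$ satisfy $d_j\le r^2$ and $|\xi-b_j|<2r$.*

*Proof.* Let $m(r)=\#\{j\in J:d_j\le r^2\}$. For $r\ge2\varepsilon$, (7) shows that $d_j\le r^2$ implies $|\xi-b_j|<2r$. Hence $m(r)\le2Dr$ for such $r$.

Suppose that $m(r)<(r/r_1)^4$ for all $r\in[r_1,r_0]$. Then $m(r_1)=0$, and

$$\sum_{j\in J}\frac1{d_j}=\int_{r_1}^\infty\frac{2m(r)}{r^3}\,dr<\frac{r_0^2}{r_1^4}+\frac{4D}{r_0}=\frac h{12}+\frac h{12}.$$

This contradicts Lemma 3.5. □

#### 3.3.2 Proof of Theorem 2.4

For $-3T/8\le\xi\le-T/8$, let $\Gamma(\xi)$ be the first point of $\Gamma$ with $\log\sigma=\xi$. By Lemma 3.5, it exists, and smaller values of $\xi$ correspond to later points.

For $\xi\in G$, let $r=r(\xi)$ be given by Lemma 3.6 at $\Gamma(\xi)$, and put $\xi'=\xi-200r\ge\xi-1$. We call the part of $\Gamma$ from $\Gamma(\xi)$ to $\Gamma(\xi')$ a *passage*. Each index provided by Lemma 3.6 satisfies $|\xi'-b_j|\ge198r$. By (7), over the passage its slack $\ell_j=a_j\sigma d_j$ is multiplied by at least

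$$\frac{198^2}2\,e^{-1}>e^8 .\tag{8}$$

Choose $\xi_1=\max G$ and, while possible, $\xi_{i+1}=\max\{\xi\in G:\xi\le\xi_i'\}$. The process is finite because $r\ge r_1$. The resulting passages have disjoint parameter intervals, except for endpoints. The intervals $[\xi_i',\xi_i]$ cover $G$, so

$$\sum_ir(\xi_i)\ge\frac T{3200}.\tag{9}$$

*Part 1.* By (8), the positive part of the change of $\log\ell$ over a passage has $4$-norm at least $8r/r_1$. By Lemma 3.4 and the triangle inequality, the passage consists of at least $2r/r_1$ segments or parts of segments. It thus has at least $2r/r_1-1\ge r/r_1$ breakpoints of $\Gamma$ in its interior. By (9), the number of breakpoints is at least

$$\frac T{3200\,r_1}\ge\gamma\,h^{1/4}T^{3/2}\kappa^{-1/2}.$$

*Part 2.* With at most $2T$ additional cuts, we may assume that on each arc $\mu$ stays in an interval $[\bar\mu/2,\bar\mu]$. Parametrize each arc by $[0,1]$. Then $\ell_jy_j$ is a polynomial of degree at most $2k$ with values in $[\bar\mu/4,3\bar\mu/2]$.

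By Markov's inequality, its $m$-th derivative is bounded by $(8k^2)^m\cdot3\bar\mu/2$ on $[0,1]$. Since $\frac32(e^{1/8}-1)<\frac14$, Taylor's formula shows that it has no complex zero within distance $1/(64k^2)$ of $[0,1]$. The factor $\ell_j$ has at most $k$ zeros, so $|\ell_j'/\ell_j|\le64k^3$ on $[0,1]$.

By (8), each passage therefore has parameter length at least $1/(8k^3)$. By (9), there are at least $T/(3200r_0)$ passages. The number of arcs after cutting is thus at least

$$\frac T{25600\,r_0k^3}\ge\frac{\gamma T^2}{\kappa k^3}.\qquad\square$$

### 3.4 Proof of Theorem 2.5

**Lemma 3.7.** *For each barrier in Theorem 2.5, every central point satisfies $z-\sigma^2\le16\sigma^2/h$.*

*Proof.* We treat the three classes in turn.

*Case (a).* Up to a positive factor, $\nabla F=-\sum_iw_i\nabla s_i/s_i$, where $w$ is the vector of leverage scores of a positive row scaling of the constraint matrix; see [11, 21]. Leverage scores sum to the rank, which is $h+1$. Those of the rows indexed by $\mathcal A$ sum to at most $2$, because these rows span a plane.

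At a central point, put $s_a=z-2a\sigma+a^2$, $y_a=w_a/(\eta s_a)$ and $\bar a=\sum_{a\in\mathcal A}y_aa$. The optimality conditions give $\sum_ay_a=1$ and $2\eta\bar a\sigma\ge h-1$. By Jensen's inequality,

$$z-\sigma^2+(\bar a-\sigma)^2\le\sum_ay_as_a\le\frac2\eta\le\frac{4\bar a\sigma}{h-1}.$$

Maximizing over $\bar a$ gives

$$z-\sigma^2\le\Big(\frac4{h-1}+\frac4{(h-1)^2}\Big)\sigma^2\le\frac{16\sigma^2}h .$$

*Case (b).* We adapt the argument used in [18] to bound barrier parameters from below. Let $F$ also denote the barrier on the cone $C$, with parameter $\nu\le h+2$, and let $\|\cdot\|_X$ be its Hessian norm at $X$. We use three standard facts from [18]:

- $-\nabla F(X)^{\mathsf T}X=\nu$;
- $-\nabla F(X)^{\mathsf T}Y\ge\|Y\|_X$ for $Y\in C$;
- the unit Dikin ellipsoid lies in $C$.

At a central point $X=(u,z,1)$, we have $-\nabla F(X)=(0,\eta,\lambda)$ for some $\lambda$, and $\eta z+\lambda=\nu$. Choose $i$ with $u_i\le\sigma/h$, and let $Y=(a\mathbf e_i,a^2,1)\in C$ with $a>0$. The third fact gives $\|Y\|_X\ge a/u_i$. Hence

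$$\eta a^2+\lambda\ge ah/\sigma .$$

Taking $a=\sigma$ gives $\eta(z-\sigma^2)\le\nu-h\le2$. Taking $a=2\sigma$ gives $4\eta\sigma^2\ge2h-\nu\ge h/2$. Together, these prove the claim.

*Case (c).* The central point is the mean of the probability density proportional to $e^{-\eta z}$ on $P$; see [4]. Under this law, $\sigma$ has density proportional to $\sigma^{h-1}e^{-\eta\phi(\sigma)}$, and $\mathbb Ez=\mathbb E\phi(\sigma)+1/\eta$. Integration by parts and convexity give

$$\frac h\eta=\mathbb E[\sigma\phi'(\sigma)]\le\mathbb E\phi(2\sigma)\le4\,\mathbb E\sigma^2 .$$

For an integrable log-concave function $\psi$ on $(0,\infty)$, the sequence $\frac1{m!}\int_0^\infty\sigma^m\psi(\sigma)\,d\sigma$ is log-concave [3]. With $\psi=e^{-\eta\phi}$, this gives $\mathbb E\sigma^2\le(1+1/h)(\mathbb E\sigma)^2$. Therefore

$$\mathbb Ez\le(1+4/h)(1+1/h)(\mathbb E\sigma)^2\le(1+16/h)(\mathbb E\sigma)^2.\qquad\square$$

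*Proof of Theorem 2.5.* Let $x\in\mathcal U_F$, with associated central point $x^*$. Then $2\sigma/3\le\sigma^*\le2\sigma$. Since $z$ is one of the defining slacks, Lemma 3.7 gives $z\le\frac32z^*\le12\sigma^2$. The curve thus starts with $\sigma\ge1/4$. By (5), it ends with $\sigma\le2e^{-T/2}$. We restrict it to a part that joins these two values of $\sigma$ and stays between them.

On this part, $e^{-T}\le\sigma^*\le1$. Let $a\in\mathcal A$ be nearest to $\sigma^*$. By (5), Lemma 3.7 and $\varepsilon^2\le1/h$,

$$-\frac{\sigma^2}h\le z-\sigma^2\le s_a(x)\le\frac32s_a(x^*)\le\frac32\cdot\frac{17(\sigma^*)^2}h\le\frac{102\,\sigma^2}h .$$

Consider a segment whose endpoints have the values $\sigma_1\le\sigma_2$. At its midpoint, $z-\sigma^2$ exceeds the average of its endpoint values by $(\sigma_2-\sigma_1)^2/4$. Hence $(\sigma_2-\sigma_1)^2\le412\,\sigma_2^2/h$. As $\sqrt h\ge50$, this implies $\log(\sigma_2/\sigma_1)\le42/\sqrt h$.

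The total change of $\log\sigma$ is $T/2-\log8\ge T/4$, so at least $\sqrt h\,T/168$ segments are needed. □

## 4 Remarks and Future Work

- Hyperplanes parallel to the given ones, which produce the worst-case examples of [5, 6, 17], also suffice to repair every example. For $T$ between a large constant and $\sqrt N/2$, the Mizuno–Todd–Ye iteration count of the worst problem, under its best description with at most $3N$ inequalities, is $\Theta(N^{1/4}T^{3/2})$. By Theorem 2.4, redundant inequalities in other directions do not improve this order.

- In the same range, the width $\Delta$ in Proposition 2.1 has the best possible order. For any width $\Delta\le1/2$, estimate (4) gives $O(T\max\{\Delta^{-1},N^{1/4}\Delta^{-1/2}\})$ iterations of order $1$. For $LO(h,T)$ with $\mu_0=1/h$, Theorem 2.4 then forces $\Delta=O(1/T)$.

- The paper [5] closes by asking for hard examples that survive preprocessing. Theorem 2.5 gives a problem that stays hard for barriers which see only the feasible region. Theorem 2.2 shows that, for $T=o(\sqrt N)$, no problem retains the count $\sqrt N\,T$ if the preprocessor may add inequalities and its own cost is ignored.

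- We do not obtain a faster algorithm for linear optimization. The description depends on $c$, $\mu_0$ and $T$, its shifts $d$ are real numbers, and its existence rests on Kakutani's theorem. The main open question is whether such a description can be found, or built up during the run, at less cost than following the original path.

- The bounds of Theorems 2.2 and 2.4 match for $k=1$, and up to logarithmic factors for $k=\lceil\log N\rceil$. We have not proved that the exponent $1/(k+1)$ is optimal for fixed $k\ge2$.
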